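# Minimax Sample Complexity of Data-Driven Adaptive Dynamic Programming for Undiscounted Optimal Control of Unknown Smooth Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how many offline transitions are needed to learn a feedback whose undiscounted quadratic cost is within a factor $1+\epsilon$ of the optimum from every initial state. The unknown system is deterministic, has $n$ states and $m$ inputs, and leaves a box invariant. It lies in a sufficiently large Hölder ball of order $s>1$ and satisfies the cost condition commonly used in iterative adaptive dynamic programming. Let $d=n+m$ and $\gamma=\min\{s,2s-2\}$. As $\epsilon\to0$, the required number of noise-free samples has order $\epsilon^{-d/\gamma}\ln(1/\epsilon)$ under uniform random sampling, and order $\epsilon^{-d/s}$ under the best placement. Matching upper and lower bounds are also proved when the recorded next states carry Gaussian noise. Value iteration on a smooth fit of the transitions attains all these bounds. In contrast, a rule that sees only the exact Q-function values at fixed sample points needs at least order $\epsilon^{-n}$ samples, however smooth the system is.**

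## I. Introduction

Adaptive dynamic programming (ADP) seeks near-optimal feedback for nonlinear systems by solving the Bellman equation approximately. In regulation problems the cost is undiscounted and vanishes at the equilibrium. A small additive error then does not ensure convergence to the equilibrium, so the natural guarantee is multiplicative.

Al-Tamimi et al. [1] proved convergence of value iteration for such problems, and Lincoln and Rantzer [2] developed multiplicative bounds. Li et al. [3] applied bounds of this kind to a Q-function iteration on offline data, related to fitted Q iteration [4]. They assume that each fitted Q-function has a uniformly small relative error, and ask that the samples "reflect the system sufficiently." They also argue that omitting the model is an advantage. This leaves two questions. Which data sets are sufficient? Is anything lost by learning only Q-function values?

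Several neighboring problems have been studied. Munos and Szepesvári [5] gave finite-sample bounds for discounted fitted value iteration, and Haußmann et al. [6] obtained minimax rates for discounted problems with continuous actions. Fonteneau et al. [7] studied worst-case finite-horizon returns of Lipschitz systems. Mania et al. [8] showed that the loss of certainty-equivalent linear quadratic control is quadratic in the parameter error. Wagenmaker et al. [9] found optimal rates for parametric nonlinear systems. Koochakzadeh and Makin [10] bounded the probability that a learned controller violates a Lyapunov condition over a fixed horizon.

The closest upper bounds are those of Schimperna et al. [11] and Moldenhauer et al. [12], who derive stability and suboptimality guarantees from a model error proportional to the distance from the equilibrium. For samples of spacing $h$ and a system of smoothness $s$, the proportionality constant can be of order $h^{s-1}$. We show that the attainable loss has the smaller order $h^{\min\{s,2s-2\}}$.

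In this paper, we address both questions for systems of Hölder order $s>1$ on an invariant box, with quadratic utility and the cost condition of [3]. The value function need not be smooth, and the optimal policy need not be unique or continuous. The lower bounds assume a sufficiently large Hölder ball. The results are as follows.

1. We find the minimax sample complexity, including logarithmic factors, for uniform random samples and for samples placed in advance, with or without Gaussian measurement noise. For $s\ge2$ and random samples, the rate is that of uniform regression [13]. For $s<2$ it is strictly slower, and placing the samples well improves the exponent.
2. For $1<s\le2$ and noise-free data, we bound the best loss attainable from a given data set by an explicit function of its gaps. The lower bound involves the gaps in a cone of state-input pairs.
3. The exact Q-function values at $N$ fixed points cannot guarantee a loss of smaller order than $N^{-1/n}$, for any $s$.

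The analysis uses some classical tools: linearization of the regulator [14], bounds for functions with scattered zeros [15], fitting of window averages [16], and lower bounds by hidden bumps [17], [18]. The main new step is the perturbation bound of Theorem 1. Sun et al. [19] separated model-based from model-free learning by restricting the learner to values of Q-functions, and Dong et al. [20] showed that Q-functions can be much more complex than the dynamics. Our third result follows these ideas.

Section II states the problem. Section III presents the algorithm, its error bounds, and the matching lower bounds. Section IV treats learning from Q-function values, and Section V concludes.

## II. Problem Statement

Let $\Omega=[-1,1]^n$, $Z=\Omega\times[-1,1]^m$ and $d=n+m$, where $n,m\ge1$. The system is

$$x_{k+1}=f(z_k),\qquad z_k=(x_k,u_k)\in Z, \tag{1}$$

with $f:Z\to\Omega$ and $f(0)=0$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The utility is $U(z)=|z|^2$, so a trajectory $\mathbf z=(z_k)_{k\ge0}$ has cost $\|\mathbf z\|^2=\sum_k|z_k|^2$.

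A policy is any map $\mu:\Omega\to[-1,1]^m$, and its cost from $x$ is $V^\mu(x)$. The optimal cost is $V^*$, and $Q^*(z)=U(z)+V^*(f(z))$. For continuous $f$, compactness ensures that optimal trajectories exist and that $V^*(x)=\min_uQ^*(x,u)$. A subscript indicates the system when necessary.

Fix $s>1$ and $H>0$, and put $q=\lceil s\rceil-1$. Let $\mathcal H$ be the set of maps $f:Z\to\Omega$ with $f(0)=0$ whose derivatives up to order $q$ are bounded by $H$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $H$. For a fixed $\lambda>0$, let $\mathcal F$ consist of the members of $\mathcal H$ that satisfy the following condition from [2], [3].

*Assumption 1:* $V^*(f(z))\le\lambda U(z)$ for all $z\in Z$.

Taking $u=0$ gives $|x|^2\le V^*(x)\le(1+\lambda)|x|^2$. The loss of a policy is

$$\mathcal L_f(\mu)=\sup_{x\in\Omega\setminus\{0\}}\frac{V^\mu(x)}{V^*(x)}-1 .$$

Throughout, $c$ and $C$ are positive constants that depend only on $n,m,s,H,\lambda$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants. The accuracy $\epsilon$ is always below a sufficiently small constant of this kind, and $\ell=\ln(1/\epsilon)$.

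We will often use the following fact. Suppose that $|x|^2\le W(x)\le C|x|^2$, and that $W(x_{k+1})\le W(x_k)-|z_k|^2/2$ along a trajectory. Then $W(x_k)$ decreases geometrically, and

$$|z_k|\le C\rho^k|x_0| \tag{2}$$

for a constant $\rho<1$. This applies to optimal trajectories. With $W=V^\mu$, it also shows that a policy of finite loss is exponentially stabilizing on $\Omega$.

The data are $N$ pairs $(z_l,x_l')$, where

$$x_l'=f(z_l)+\sigma w_l ,$$

$\sigma\ge0$ is known, and the $w_l$ are independent standard Gaussian vectors. The noise affects only the records, and $\sigma=0$ is the setting of [3]. A learning rule maps the data to a policy, possibly at random. It *succeeds* if, for every $f\in\mathcal F$, its loss is at most $\epsilon$ with probability at least $3/4$.

Let $N_{\rm ran}(\epsilon)$ be the least $N$ for which some rule succeeds when the $z_l$ are independent and uniform on $Z$. Let $N_{\rm des}(\epsilon)$ be the least such $N$ when the $z_l$ may be any points fixed in advance.

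## III. Data-Driven Iterative ADP With Optimal Sample Complexity

This section gives the algorithm, bounds its loss, and proves that no rule needs fewer samples in order.

### A. Derivation of the Algorithm

Define

$$\alpha=\min\{s,2\}-1,\qquad \gamma=\min\{s,2s-2\},\qquad r_\epsilon=\epsilon^{(1-\alpha)/(2\alpha)} .$$

The resolution required of the data near $z$ will be

$$h(z)=\big(\epsilon\max\{|z|_\infty,r_\epsilon\}\big)^{1/s}. \tag{3}$$

Its minimum is $h(0)=\epsilon^{1/\gamma}$. For $s\ge2$ it is constant. For $s<2$ its slope is at most $h(0)/r_\epsilon=\sqrt\epsilon$. In both cases it is 1-Lipschitz for $|\cdot|_\infty$.

Starting from $Z$, split each cube into $2^d$ equal cubes as long as its side exceeds the minimum of $h$ on it. Call the final cubes *blocks*. Since the parent of a block was split, a block of side $t$ satisfies $t\le h\le4t$ at all its points.

Choose an integer $J=J(s,d)$ with the following property. When a cube is cut into $J^d$ equal subcubes, every polynomial $\pi$ of degree at most $q$ varies on each subcube by at most half the maximum of $|\pi|$ on the whole cube. Such a $J$ exists because all norms on this space of polynomials are equivalent. Cut each block in this way and call the pieces *cells*. A cell $S$ has side $t_S\asymp h(z)$ for all $z\in S$.

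**Algorithm 1** Iterative ADP on smoothly fitted transitions

*Step 1.* Choose any $g\in\mathcal H$ such that, in each cell $S$ containing samples, the average of $x_l'-g(z_l)$ has maximum norm at most $t_S^s$. If there is none, take $g=0$.

*Step 2.* Set $Q_0=0$. For $i=1,\dots,i_{\max}$, compute

$$Q_i(z)=U(z)+\min_uQ_{i-1}(g(z),u). \tag{4}$$

*Step 3.* Return a policy with $\hat\mu(x)\in\arg\min_uQ_{i_{\max}}(x,u)$.

We use one result from [3, Theorem 1]. If $g$ satisfies Assumption 1 with constant $\lambda'$, then

$$\big[1-(1+1/\lambda')^{-i}\big]Q_g^*\le Q_i\le Q_g^* . \tag{5}$$

### B. Error Bounds

We first derive some regularity from Assumption 1. Given a trajectory $\mathbf z$ of $f$ and another sequence $\tilde{\mathbf z}$, write

$$\Delta_k=\tilde z_k-z_k,\qquad \xi_k=\tilde x_k-x_k,\qquad M_k=Df(z_k).$$

*Lemma 1:* There are constants $r_0\in(0,1/2)$ and $\theta\in(0,1)$ such that each $f\in\mathcal F$ has a gain $K$ with $\|K\|\le C$, and a norm with $|x|\le|x|_P\le C|x|$, for which the following hold.

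(a) Apply the *tracking law* $\tilde u_k=u_k+K\xi_k$, and let $\tilde x_{k+1}=f(\tilde z_k)+b_k$. Whenever $|z_k|,|\tilde z_k|\le2r_0$,

$$|\xi_{k+1}|_P\le\theta|\xi_k|_P+C|b_k| .$$

(b) The function $\sqrt{V^*}$ is $C$-Lipschitz on $\Omega$.

(c) Let $\mathbf z$ be optimal, with $|z_k|\le r_0$ for all $k$. There are vectors $p_k$ with $\sum_k|p_k|\le C|x_0|$ such that every square-summable sequence $\tilde{\mathbf z}$ with $\tilde x_0=x_0$ satisfies

$$\|\tilde{\mathbf z}\|^2-\|\mathbf z\|^2=\|\Delta\|^2+\sum_{k\ge0}p_{k+1}^{\mathrm T}(\xi_{k+1}-M_k\Delta_k). \tag{6}$$

*Proof:* (a) Take optimal trajectories from $tx$, divide them by $t$, and let $t\downarrow0$. A subsequence converges termwise to a trajectory of the linearized system. By Fatou's lemma, its cost is at most $(1+\lambda)|x|^2$.

The linearized problem therefore has a value $|x|_P^2=x^{\mathrm T}Px$ with $I\le P\le(1+\lambda)I$, and an optimal gain $K$. With $E=[I;K]$, its Bellman equation gives $\|E\|^2\le1+\lambda$ and

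$$|Df(0)Ex|_P^2=|x|_P^2-|Ex|^2\le\frac{\lambda}{1+\lambda}|x|_P^2 .$$

Since $Df$ is $\alpha$-Hölder with constant $C$, we can choose $r_0$ and $\theta$ so that $\|Df(z)E\|_P\le\theta$ for $|z|\le2r_0$. Integrating along the segment from $z_k$ to $\tilde z_k=z_k+E\xi_k$ proves (a).

(b) By (2), every optimal trajectory satisfies $|z_k|\le r_0$ from some constant time $k_0$ on. Let $\mathbf z$ be optimal from $x$, and let $|y-x|\le c$. From $y$, apply the inputs of $\mathbf z$ before time $k_0$ and the tracking law afterwards. Lipschitz continuity of $f$ and part (a) give $\|\Delta\|\le C|y-x|$. Hence

$$\sqrt{V^*(y)}\le\sqrt{V^*(x)}+C|y-x| .$$

Convexity of $\Omega$ extends this bound to all pairs.

(c) Let $\Phi_{jk}=(M_{j-1}E)\cdots(M_kE)$ for $j>k$, let $\Phi_{kk}=I$, and put

$$p_k=2\sum_{j\ge k}\Phi_{jk}^{\mathrm T}E^{\mathrm T}z_j .$$

Then $|p_k|\le C\rho^k|x_0|$ and $p_k=E^{\mathrm T}(2z_k+M_k^{\mathrm T}p_{k+1})$.

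Replace $u_k$ by $u_k+tv$ and track afterwards. For small $|t|$, the deviation at time $j\ge k$ is at most $C\theta^{j-k}|t||v|$. By dominated convergence, the derivative of the cost at $t=0$ is the inner product of $(0,v)$ with $2z_k+M_k^{\mathrm T}p_{k+1}$. Optimality makes it zero for every $v$. Thus

$$2z_k+M_k^{\mathrm T}p_{k+1}=(p_k,0).$$

Substituting this into $\|\tilde{\mathbf z}\|^2-\|\mathbf z\|^2=\|\Delta\|^2+2\sum_kz_k^{\mathrm T}\Delta_k$ and using $\xi_0=0$ gives (6). ■

The next theorem shows that an absolute model error near the origin is enough for a multiplicative guarantee at all scales.

*Theorem 1:* Let $f\in\mathcal F$ and $g\in\mathcal H$ satisfy $|g(z)-f(z)|\le h(z)^s$ on $Z$. Then $g$ satisfies Assumption 1 with constant $2\lambda+1$. Moreover, every policy with

$$Q_g^*(x,\mu(x))\le V_g^*(x)+\epsilon|x|^2,\qquad x\in\Omega, \tag{7}$$

has $\mathcal L_f(\mu)\le C\epsilon$.

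*Proof:* Put $\eta=g-f$. If $|\eta|\le a$ on a cube of side at least $2t$, a difference quotient with step $t$ gives $\|D\eta\|\le C(a/t+t^\alpha)$ on that cube.

Apply this on $Z$ with $a=\epsilon$ and $t=\sqrt\epsilon$. Apply it also on $\{|z|_\infty\le r_\epsilon\}$ with $a=\epsilon r_\epsilon$ and $t=\sqrt\epsilon\,r_\epsilon=\epsilon^{1/(2\alpha)}$. Since $\eta(0)=0$, we obtain

$$|\eta(z)|\le C\epsilon^{\alpha/2}|z|\ \text{ on }Z,\qquad \|D\eta(z)\|\le C\sqrt\epsilon\ \text{ for }|z|_\infty\le r_\epsilon . \tag{8}$$

With $V^*=V_f^*$ and $Q^*=Q_f^*$, define

$$A(z)=Q^*(z)-V^*(x)\ge0,\qquad R(z)=V^*(g(z))-V^*(f(z)).$$

Lemma 1(b) and (8) give $|R(z)|\le C|z||\eta(z)|\le|z|^2/2$. Along any trajectory of $g$,

$$|z_k|^2=V^*(x_k)-V^*(x_{k+1})+A(z_k)+R(z_k). \tag{9}$$

Fix $x$ and put $r=|x|$. Let $\check{\mathbf z}$ be the trajectory of $g$ from $x$ under an optimal policy of $f$. On this trajectory $A=0$, so (9) shows that it satisfies (2) and that $V_g^*\le2V^*$. Consequently

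$$V_g^*(g(z))\le2V^*(g(z))\le(2\lambda+1)|z|^2,$$

which is the first assertion.

Let $\hat{\mathbf z}$ be the trajectory of $g$ that starts with $(x,\mu(x))$ and continues optimally for $g$. By (7), its cost is at most $V_g^*(x)+\epsilon r^2\le Cr^2$, and it also satisfies (2). We will prove that

$$A(x,\mu(x))\le C\epsilon r^2 . \tag{10}$$

We distinguish two cases, using a small constant $c_0$ fixed in the second.

*Case 1: $r\ge c_0r_\epsilon$.* Sum (9) along $\hat{\mathbf z}$ and along $\check{\mathbf z}$, and use $\|\hat{\mathbf z}\|^2\le\|\check{\mathbf z}\|^2+\epsilon r^2$. This gives

$$A(x,\mu(x))\le\epsilon r^2+\sum_k\big(|R(\hat z_k)|+|R(\check z_k)|\big).$$

By (3), $|R(z)|\le C\epsilon|z|(|z|+r_\epsilon)$. By (2), the right side above is therefore at most $C\epsilon r(r+r_\epsilon)$, and (10) follows.

*Case 2: $r<c_0r_\epsilon$.* Let $\mathbf z$ be optimal for $f$ from $x$, and let $B=\{|z|\le r_0r_\epsilon\}$. For small $c_0$, both $\mathbf z$ and $\hat{\mathbf z}$ stay in $\frac12B$.

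Consider any trajectory $\tilde{\mathbf z}$ of $g$ from $x$ that has finite cost and stays in $B$. Then

$$\xi_{k+1}-M_k\Delta_k=\eta(z_k)+[\eta(\tilde z_k)-\eta(z_k)]+[f(\tilde z_k)-f(z_k)-M_k\Delta_k].$$

The two brackets are bounded by $C\sqrt\epsilon\|\Delta\|$ and $C\|\Delta\|^{1+\alpha}$. The first term contributes to (6) the quantity

$$\Gamma=\sum_kp_{k+1}^{\mathrm T}\eta(z_k),$$

which does not depend on $\tilde{\mathbf z}$.

The definition of $r_\epsilon$ gives $r\le c_0^\alpha(\sqrt\epsilon\,r)^{1-\alpha}$. Hence

$$r\|\Delta\|^{1+\alpha}\le c_0^\alpha\big(\epsilon r^2+\|\Delta\|^2\big).$$

For sufficiently small $c_0$, identity (6) therefore yields

$$\begin{aligned}\Big|\|\tilde{\mathbf z}\|^2-V^*(x)-\Gamma-\|\Delta\|^2\Big|&\le Cr\big(\sqrt\epsilon\|\Delta\|+\|\Delta\|^{1+\alpha}\big)\\&\le\tfrac12\|\Delta\|^2+C\epsilon r^2 .\end{aligned} \tag{11}$$

The same estimate holds for trajectories of $f$, with $\Gamma=0$. We apply it three times.

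First, track $\mathbf z$ in the system $g$. Lemma 1(a) with $b_k=\eta(\tilde z_k)$, together with (8), gives

$$|\xi_{k+1}|_P\le\tfrac{1+\theta}{2}|\xi_k|_P+C\sqrt\epsilon|z_k| .$$

By induction, this trajectory stays in $B$ and has $\|\Delta\|\le C\sqrt\epsilon\,r$. By (11),

$$V_g^*(x)\le V^*(x)+\Gamma+C\epsilon r^2 .$$

Second, apply (11) to $\hat{\mathbf z}$, whose cost is at most $V_g^*(x)+\epsilon r^2$. The term $\Gamma$ cancels, and we get $\|\hat{\mathbf z}-\mathbf z\|^2\le C\epsilon r^2$. In particular, $|\mu(x)-u_0|\le C\sqrt\epsilon\,r$.

Third, in the system $f$, apply $\mu(x)$ once and then track $\mathbf z$. This trajectory stays in $B$ and has $\|\Delta\|\le C\sqrt\epsilon\,r$. By (11) with $\Gamma=0$, its cost is at most $V^*(x)+C\epsilon r^2$. Its cost is also at least $Q^*(x,\mu(x))$, which proves (10).

Finally, (10) implies that the true closed loop satisfies

$$V^*(x_{k+1})\le V^*(x_k)-(1-C\epsilon)|z_k|^2 .$$

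Summing over $k$ gives $V^\mu\le V^*/(1-C\epsilon)$. ■

*Theorem 2:* There is a constant $C_1$ with the following property. Suppose that the sample points are fixed, that $i_{\max}\ge C_1\ell$, and that every cell $S$ contains at least

$$1+C_1\sigma^2\ell\,t_S^{-2s} \tag{12}$$

samples. Then, for every $f\in\mathcal F$, Algorithm 1 returns a policy with $\mathcal L_f(\hat\mu)\le C\epsilon$ with probability at least $1-\epsilon$. If $\sigma=0$, it always does so.

*Proof:* For $\sigma>0$, each component of the average noise in a cell $S$ exceeds $t_S^s$ in absolute value with probability at most $2e^{-C_1\ell/2}$. There are at most $C\epsilon^{-d/\gamma}$ cells. For large $C_1$, the true system is therefore feasible in Step 1 with probability at least $1-\epsilon$. For $\sigma=0$ it is always feasible.

On this event, the sample average of each component of $g-f$ in each cell $S$ is at most $2t_S^s$ in absolute value. On a block of side $t$, such a component is within $Ct^s$ of its Taylor polynomial $\pi$ of degree $q$. Take a cell in which $|\pi|$ attains its maximum over the block. By the choice of $J$, the sample average of $\pi$ in that cell has absolute value at least half this maximum. Hence $|\pi|\le Ct^s$ on the block.

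It follows that $|g-f|\le Ch^s$ on $Z$. Since $r_\epsilon$ is nondecreasing in $\epsilon$, Theorem 1 applies with $C\epsilon$ in place of $\epsilon$. For large $C_1$, condition (7) follows from (5) with $\lambda'=2\lambda+1$. ■

*Remark 1:* Step 2 is used only to obtain (7). It may be replaced by any procedure that computes $Q_g^*$ within relative error $c\epsilon$, including one that uses a neural critic.

### C. Lower Bounds and Sample Complexity

Write $x^1$ and $u^1$ for first components, and $\mathbf e$ for the first coordinate vector of either space. Let

$$X_r=\{x:\ r/2\le x^1\le r,\ |x|_\infty\le r\}.$$

From now on we assume $H\ge H_0$, where $H_0=H_0(n,m,s,\lambda)$ bounds the Hölder norms of the systems constructed below.

*Lemma 2:* There is a constant $\kappa\in(0,1/4)$ with the following property. Let $0<r\le1$, with $r=1$ if $s>2$. Let $0<t\le\kappa r$, and let $v\in\mathbb R^m$ satisfy $|v|\le\kappa$. Take points $\bar x_1,\dots,\bar x_M\in X_r$ at mutual distance at least $2t$. Let $B_j$ be the open ball of radius $t$ about $a_j=(\bar x_j,v\bar x_j^1)$.

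Then $\mathcal F$ contains systems

$$f_\omega=\Big(\phi+\sum_j\omega_j\psi_j\Big)\mathbf e,\qquad\omega\in\{-1,1\}^M,$$

where $\psi_j$ is supported in $B_j$ and $|\psi_j|\le t^s$, such that no policy has loss at most $c\min\{t^s/r,t^\gamma\}$ on two of them.

*Proof:* Let $\beta$ be a small constant, and put $\kappa=\beta^2/2$. Choose a smooth function $\psi$ supported in the open unit ball, with $|\psi|\le\beta/8$ and $\psi(z)=\beta u^1/16$ for $|z|\le1/2$. Put

$$\psi_j(z)=t^s\psi\big((z-a_j)/t\big).$$

The supports are disjoint, so the signed sums have uniformly bounded Hölder norm. On every $B_j$ we have $x^1\ge r/4$ and $|u|\le2\kappa r$. Let $\bar V$ and $\bar Q$ be the optimal value functions of the base system $\phi\mathbf e$, which we now choose.

*Base system for $s\le2$.* Take $\phi=\beta x^1+b^{\mathrm T}u$ with $|b|\le\beta$. Then $\bar V(y\mathbf e)=Py^2$ for a scalar $P\in[1,2]$ that depends continuously on $b$. The optimal input is

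$$u=-\frac{P\beta}{1+P|b|^2}\,b\,x^1 .$$

By the intermediate value theorem, $b$ can be chosen so that this input equals $vx^1$. Then

$$\bar Q(x,u)\le\bar V(x)+2|u-vx^1|^2. \tag{13}$$

We have $|f_\omega(z)|\le2\beta|z|$. For small $\beta$, the zero input gives $V_\omega^*(x)\le2|x|^2$, and so $f_\omega\in\mathcal F$.

A trajectory that meets some $B_j$ costs at least $r^2/16$. Hence optimal trajectories from states of norm at most $r/6$ avoid the balls, both for $f_\omega$ and for the base system. At such states $V_\omega^*=\bar V$. For small $\beta$, this gives

$$Q_\omega^*(z)=|z|^2+P|f_\omega(z)|^2\qquad\text{for }|z|\le2\sqrt n\,r . \tag{14}$$

*Base system for $s>2$.* Take

$$\phi(x,u)=\chi(x^1)\sqrt{\beta^2-|u|^2\zeta(u)}, \tag{15}$$

where $\chi$ and $\zeta$ are smooth with values in $[0,1]$. The function $\chi$ is zero for $x^1\le1/8$ and one for $x^1\ge1/4$. The function $\zeta$ is one for $|u|\le\beta/4$ and zero for $|u|\ge\beta/2$.

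Every successor has norm at most $2\beta\le1/8$ and is then mapped to zero. Thus (14) holds on all of $Z$ with $P=1$. For small $\beta$, we again have $V_\omega^*\le2|x|^2$ and $f_\omega\in\mathcal F$. For $x^1\ge1/4$,

$$\bar Q(x,u)=|x|^2+\beta^2+|u|^2(1-\zeta(u)),$$

so every input with $|u|\le\beta/4$ is optimal for the base system.

*Separation.* In both cases, $\phi\ge\beta r/8\ge|\psi_j|$ on $B_j$. At $\bar x_j$, use the input $v\bar x_j^1-\omega_j\tau\mathbf e$ with $0\le\tau\le t/2$. By (14), this pair satisfies

$$Q_\omega^*\le\bar Q-\phi|\psi_j|\le\bar Q-crt^{s-1}\tau .$$

For $s\le2$, use (13) and take $\tau$ to be a small constant times $\min\{t,rt^{s-1}\}$. For $s>2$, take $\tau=t/2$. In both cases,

$$V_\omega^*(\bar x_j)\le\bar V(\bar x_j)-cr^2\min\{t^s/r,t^\gamma\}. \tag{16}$$

Suppose that $\mu$ has loss at most $\delta\le1$ for $\omega$ and $\omega'$, where $\omega_j\ne\omega_j'$. Put $z=(\bar x_j,\mu(\bar x_j))$. Then $|z|^2\le4nr^2$, so (14) applies, and $z$ lies in no $B_i$ with $i\ne j$. The terms linear in $\psi_j$ cancel when the two Q-functions are added. Therefore

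$$2\bar V(\bar x_j)\le Q_\omega^*(z)+Q_{\omega'}^*(z)\le V_\omega^*(\bar x_j)+V_{\omega'}^*(\bar x_j)+4n\delta r^2 .$$

With (16), this gives $\delta\ge c\min\{t^s/r,t^\gamma\}$. Decreasing $c$ proves the lemma. ■

We can now state the main result.

*Theorem 3:* Let $s>1$, $\lambda>0$ and $H\ge H_0$. For all sufficiently small $\epsilon$, uniformly in $\sigma\ge0$,

$$N_{\rm ran}(\epsilon)\asymp\ell\,\epsilon^{-d/\gamma}+\sigma^2\ell\,\epsilon^{-(2s+d)/\gamma}, \tag{17}$$

$$N_{\rm des}(\epsilon)\asymp\epsilon^{-d/s}+\sigma^2\ell\,\epsilon^{-(2s+d)/s}I_\epsilon . \tag{18}$$

Here, with $\nu=2+d/s-d$,

$$I_\epsilon=\begin{cases}1,& s\ge2\ \text{ or }\ \nu<0,\\ \ell,& s<2\ \text{ and }\ \nu=0,\\ \epsilon^{-\nu(2-s)/(2s-2)},& s<2\ \text{ and }\ \nu>0.\end{cases}$$

Algorithm 1 attains both orders. If $\sigma=0$, order $\epsilon^{-d/s}$ remains necessary when each sample point may depend on the earlier observations, as it does in trajectory data.

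*Proof:* Integration over the shells $|z|_\infty=\text{const}$ shows that the right side of (18) has the order of

$$\int_Zh(z)^{-d}\big(1+\sigma^2\ell\,h(z)^{-2s}\big)\,dz . \tag{19}$$

*Upper bounds.* Place in each cell the number of samples in (12), rounded up. The total is at most a constant times (19).

Under uniform sampling, each cell has probability at least $ch(0)^d$. If

$$N\ge C\ell\,h(0)^{-d}\big(1+\sigma^2h(0)^{-2s}\big),$$

the Chernoff bound shows that all cells satisfy (12) with probability at least $1-\epsilon$. In both cases Theorem 2 applies. Replacing $\epsilon$ by $\epsilon/C$ changes these sample sizes only by constant factors.

*Reduction to testing.* For $r\in[r_\epsilon,1]$, put $t=C_2(\epsilon r)^{1/s}$. For a large constant $C_2$, the threshold in Lemma 2 exceeds $\epsilon$. Also $t/r\le C_2\epsilon^{1/\max\{s,2\}}$. The lemma therefore applies with $M\asymp(r/t)^n$ points, and $\ln(M/4)\ge c\ell$.

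A successful rule must identify $\omega$ with probability at least $3/4$. Draw $\omega$ uniformly, condition on the sample points, and let $N_j$ of them lie in $B_j$. The signs give independent testing problems. If $\pi_j$ is the least error probability for the $j$th sign, the probability of finding all signs is at most

$$\prod_j(1-\pi_j)\le\exp\Big(-\sum_j\pi_j\Big).$$

If $N_j=0$, then $\pi_j=1/2$. For $\sigma>0$, the two hypotheses have Kullback–Leibler divergence at most $2N_jt^{2s}/\sigma^2$. A test between equally likely hypotheses of divergence $D$ errs with probability at least $e^{-D}/4$ [17, Ch. 2]. With $\bar N=\sum_jN_j/M$, Jensen's inequality gives

$$\sum_j\pi_j\ge\frac M4\exp\big(-2\bar Nt^{2s}/\sigma^2\big). \tag{20}$$

*Points fixed in advance.* Choose $M'\asymp(r/t)^m$ vectors $v$ with $|v|\le\kappa$ at mutual distance at least $4t/r$. The resulting $MM'$ balls are disjoint and lie in the shell $r/4\le|z|_\infty\le2r$.

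The rule must succeed on the family of each $v$. Hence no ball is empty, and (20) forces $\bar N\ge c\sigma^2\ell\,t^{-2s}$ for each $v$. The shell thus contains at least

$$c\,r^dt^{-d}\big(1+\sigma^2\ell\,t^{-2s}\big)$$

samples. Sum over the values $r=2^{-i}$ in $[r_\epsilon,1]$. The shells have bounded overlap, and the sum has the order of (19), with the last term accounting for the central cube. This proves (18).

*Random points.* Take $r=r_\epsilon$ and $v=0$, so that $t=C_2\epsilon^{1/\gamma}$. Each ball has probability at most $t^d$.

Suppose first that $N\le c\ell\,t^{-d}$. The number of empty balls has mean at least $Me^{-2Nt^d}\ge\sqrt M$. Its variance is at most its mean, because the events that two disjoint balls are empty are negatively correlated. By Chebyshev's inequality, the success probability is at most $1/2+M^{-1/2}<3/4$.

Suppose next that $\sigma>0$ and $N\le c\sigma^2\ell\,t^{-d-2s}$. By Markov's inequality, $\bar N\le2Nt^d$ with probability at least $1/2$. On that event, the right side of (20) is at least $\sqrt M/4$. The success probability is then at most $1/2+e^{-\sqrt M/4}<3/4$. These two bounds prove (17).

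*Sequential points, $\sigma=0$.* Take $r=1$, the $MM'$ balls above, and the base system (15), which is admissible for every $s$. For a ball with center $a$, define $f_a$ by subtracting $t^s\psi^+((z-a)/t)$ from $\phi$. Here $\psi^+$ is smooth, is supported in the open unit ball, and satisfies $0\le\psi^+\le\psi^+(0)=\beta/8$.

As before, $f_a\in\mathcal F$. At the state $\bar x$ of $a$, the optimal cost falls by at least $ct^s$, while $Q^*$ is unchanged outside the ball. For large $C_2$, loss at most $\epsilon$ therefore requires $(\bar x,\mu(\bar x))$ to lie in that ball.

Fix the internal randomness of the rule and run it on the base system. It samples at most $N$ balls, and its policy meets the preceding requirement for at most $M$ balls. For every other ball, its run on $f_a$ is identical and fails. For uniformly random $a$, the success probability is thus at most $N/(MM')+1/M'$. Hence $N\ge cMM'\ge c\epsilon^{-d/s}$. ■

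*Remark 2:* For fixed $\sigma>0$ and uniform samples, (17) corresponds to the loss $(\ln N/N)^{\gamma/(2s+d)}$. For $s\ge2$, this is the rate of estimating $f$ in the uniform norm [13]. For $s<2$, the states within distance of order $r_\epsilon$ of the equilibrium determine the rate. The lower bounds use only the first input, so they also apply to controllers that continue to learn online.

The same arguments describe what a particular data set can deliver.

*Corollary 1:* Let $1<s\le2$, $\sigma=0$ and $H\ge H_0$, and fix the sample points. Let $\varrho(z)$ be the distance from $z$ to $\{0,z_1,\dots,z_N\}$. For $z\in Z\setminus\{0\}$, put

$$G(z)=\min\big\{\varrho(z)^s/|z|,\ \varrho(z)^{2s-2}\big\}.$$

Let $\mathcal R$ be the infimum, over deterministic rules, of the worst loss over $\mathcal F$. Then

$$c\sup_{|u|\le\kappa|x|_\infty}G(z)\le\mathcal R\le C\sup_zG(z),$$

where the upper bound requires $\sup_zG(z)$ to be below a small constant.

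*Proof:* Take $\epsilon$ to be a large constant times $\sup_zG(z)$. By (3), $\varrho$ is then at most a small multiple of $h$, so every cell contains a sample. The origin counts as a sample because $f(0)=0$. Theorem 2 gives the upper bound.

For the lower bound, take $z\ne0$ with $|u|\le\kappa|x|_\infty$. After a signed permutation of the state coordinates, $x^1=|x|_\infty=r$. Apply Lemma 2 with the single center $z$, with $v=u/r$ and $t=c\varrho(z)$. Since $\varrho(z)\le|z|$, we have $t\le\kappa r$. The two resulting systems generate the same data, so the rule returns the same policy for both. ■

## IV. Comparison With Learning From Q-Function Values

The critic in [3] is trained on scalar targets at the sample points. If all earlier steps were exact, these targets would be $Q_i(z_l)$, where $Q_i$ is given by (4) with $g=f$ and $Q_0=0$. We show that even these ideal targets can omit information needed for control.

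*Theorem 4:* Let $s>1$, $\lambda>0$ and $H\ge H_0$. For any $z_1,\dots,z_N\in Z$, there are infinitely differentiable systems $f_+,f_-\in\mathcal F$ with the following properties.

(a) They have the same values $Q_i(z_l)$ and $Q^*(z_l)$ for all $i$ and $l$.

(b) Every policy has loss at least $cN^{-1/n}$ on one of them.

*Proof:* We build two mirror regions whose optimal costs differ only in a small cube. The two systems will differ in which region they lead to.

Choose a small constant $\tau$, and then a constant $\beta$ much smaller than $\tau$. Put $p=\tau\mathbf e$, and take $\chi$ and $\zeta$ from (15). Choose the following further smooth functions with values in $[0,1]$:

- functions $\zeta_0,\dots,\zeta_{2n}$ of $u$, each with maximum one, whose supports are disjoint and lie in $\{|u|<\beta/4\}$;
- functions $\chi_1,\chi_2$ on $\mathbb R^n$, with $\chi_1=1$ near zero, $\chi_2=1$ on the support of $\chi_1$, and $\chi_2(y)=0$ for $|y|\ge\tau/2$.

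For small $w\ge0$, define

$$\Psi_w(y,u)=w\zeta_0(u)+\sum_{i=1}^ny^i\big(\zeta_{2i-1}(u)-\zeta_{2i}(u)\big),$$

$$\varphi_w(y,u)=\chi_2(y)\sqrt{\beta^2-|u|^2\zeta(u)-\beta^2\chi_1(y)\Psi_w(y,u)} .$$

The radicand lies in $[\beta^2/2,2\beta^2]$. Let $W_w(y)=\min_u\{|u|^2+\varphi_w(y,u)^2\}$. Where $\chi_2=1$, disjointness of the supports gives

$$W_w(y)=\beta^2\big(1-\chi_1(y)\max\{w,|y|_\infty\}\big).$$

Where $\chi_1=0$, the function $W_w$ does not depend on $w$. Thus $W_w(y)=W_0(y)$ unless $|y|_\infty<w$.

For parameters $\vartheta\in[0,1]$ and $\bar x\in X_1$, put

$$F(x,u)=\chi(x^1)\big[(1-\vartheta+\vartheta\zeta(u))p+\tau^2(x-\bar x)\big],$$

$$f_\pm(x,u)=\big[\varphi_w(x-p,u)+\varphi_0(-x-p,u)\big]\mathbf e\pm F(x,u).$$

For small $\tau$, we have $|F|\le5\tau/4$ and $F^1\ge-\tau/4$, and the three terms of $f_\pm$ have disjoint supports. Every first successor has norm below $1/8$. Every second successor has norm at most $\sqrt2\beta<\tau/2$ and is then mapped to zero. For both systems and $|y|\le1/8$, it follows that

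$$V^*(y)=|y|^2+W_w(y-p)+W_0(-y-p). \tag{21}$$

On this set, $\min_uQ_i(y,u)$ equals $0$ for $i=0$, equals $|y|^2$ for $i=1$, and equals (21) for $i\ge2$.

On the supports of the two $\varphi$ terms, $|z|\ge\tau/2$ and $V^*(f_\pm(z))\le2\beta^2$. On the support of $F$, $|z|\ge1/8$ and $V^*(f_\pm(z))\le2\tau^2+2\beta^2$. Hence Assumption 1 holds when $\tau$ and $\beta/\tau$ are small. The Hölder norms are bounded independently of $w$, $\vartheta$ and $\bar x$, so $f_\pm\in\mathcal F$.

We now take $w=cN^{-1/n}$ with $c$ small, and choose $\vartheta$. At the state $\bar x$, we have $Q_\pm^*(\bar x,u)=|\bar x|^2+q_\pm(u)$, where

$$q_\pm(u)=|u|^2+V^*(\pm y(u)),\qquad y(u)=(1-\vartheta+\vartheta\zeta(u))p .$$

Put $v_0=\tau^2+\beta^2$. Then $q_-(0)=v_0$ and $q_+(0)=v_0-\beta^2w$.

The minimum of $q_-$ over $|u|\ge\beta/4$ is continuous in $\vartheta$. It exceeds $v_0$ at $\vartheta=0$ and is at most $\beta^2/4$ at $\vartheta=1$. Choose $\vartheta$ so that it equals $v_0-\beta^2w/2$. This choice does not depend on $\bar x$.

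Every input is now suboptimal by at least $\beta^2w/2$ for one of the systems:

- If $|u|\le\beta/4$, then $q_-(u)\ge v_0\ge\min q_-+\beta^2w/2$.
- If $|u|>\beta/4$ and $|y(u)-p|_\infty\ge w$, then $q_+(u)=q_-(u)\ge q_+(0)+\beta^2w/2$.
- If $|u|>\beta/4$ and $|y(u)-p|_\infty<w$, then $q_+(u)\ge q_+(0)+\beta^2/16-2\tau w\ge q_+(0)+\beta^2w/2$.

Since $V_\pm^*(\bar x)\le C$, this proves (b).

It remains to choose $\bar x$. The function (21) is even outside the cubes $|y\mp p|_\infty<w$, and $F$ never enters the cube about $-p$. Hence all the Q-functions of the two systems agree at $z$ unless

$$|F(z)-p|_\infty<w .$$

For a given $z$, this inequality forces $\chi(x^1)\ge1/2$, and so confines $\bar x$ to a cube of side at most $4w/\tau^2$. For small $c$, the $N$ cubes arising from the samples have total volume less than that of $X_1$. Any $\bar x\in X_1$ outside them gives (a). ■

*Remark 3:* A rule that sees only these Q-function values at fixed points needs at least order $\epsilon^{-n}$ samples. By Theorem 3, order $\epsilon^{-(n+m)/s}$ noise-free transitions suffice, which is polynomially fewer whenever $s>1+m/n$. Theorem 4 concerns the information in the exact targets. It does not cover every implementation of fitted Q iteration, since evaluating an inexact critic at $x_l'$ can reveal further information about $x_l'$.

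## V. Conclusions

The minimax sample complexity of undiscounted control with a multiplicative guarantee was determined for Hölder systems of order $s>1$ on an invariant box, with quadratic utility, Assumption 1 and a sufficiently large Hölder bound. The rates follow from the single resolution function (3) and are attained by value iteration on a smooth fit of the transitions. For $s>1+m/n$, exact Q-function values at fixed sample points were shown to be polynomially less informative than the transitions themselves. The dependence of the constants on $\lambda$, $H$ and the dimensions was not optimized. The computational cost of Algorithm 1 and the optimal rate for sequential sampling with noise were not addressed.
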